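# Polynomial-Time Compressive Learning of Hyperbolically Separated Gaussian Mixtures with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier sketch summarizes a data set by a few values of its empirical characteristic function. We show that a mixture of $s$ Gaussians in $\mathbb R^d$ with unknown, unequal, full covariances can be recovered in polynomial time from a sketch of size $\tilde O(sd^2+1/a)$, where $a$ bounds the weights from below. For diagonal covariances the size is $\tilde O(sd+1/a)$. When the weights are comparable, this is the number of parameters up to logarithmic factors.

We make two structural assumptions. Each covariance has at least logarithmic effective rank. The points (mean, square root of the trace of the covariance) are separated in hyperbolic space by a doubly logarithmic distance, so components of very different widths may be concentric. The number of samples is polynomial in $d$, $1/a$, the inverse accuracy and the range $R$ of the means and widths. The guarantee holds for each fixed mixture with probability $0.9$, under perturbations independent of the frequencies.

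## 1. Introduction

### 1.1 Sketching a mixture

Let $X_1,\dots,X_n$ be drawn independently from
$$\mu=\sum_j a_j\,\mathcal N(x_j,\Sigma_j).$$
In compressive learning one fixes $m$ frequencies $\omega\in\mathbb R^d$ before seeing the data, and keeps only
$$y(\omega)=\frac1n\sum_{i=1}^n e^{\mathrm i\langle\omega,X_i\rangle}+e(\omega),\tag{1}$$
where $e$ accounts for rounding or corrupted data. One would like $m$ to be close to the number of parameters, and the parameters to be efficiently computable from $y$.

If the components share a known covariance, dividing by its characteristic function turns (1) into Fourier measurements of a sum of Diracs. Unknown covariances rule out this reduction. They also remove any common resolution: a frequency that distinguishes two narrow components is blind to a wide one.

### 1.2 Previous works

Keriven et al. [11] fit mixtures with unknown diagonal covariances to a sketch by a greedy heuristic. For a known common covariance, Gribonval et al. [6] prove that $\tilde O(s^2d)$ frequencies suffice, with a decoder defined by a nonconvex minimization.

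Our starting point is the work of Poon, Keriven and Peyré [13]. They use dual certificates for the Beurling LASSO to obtain a sketch size $\tilde O(s\,\mathrm{poly}(d))$, for a known covariance $\sigma^2\mathrm{Id}$ and separation of order $\sigma\sqrt{d\log(sd)}$. Their program is convex but infinite-dimensional, and no running time polynomial in $d$ is given. The accompanying talk lists varying standard deviations and the role of the dimension as unresolved. In [14] they point to the Poincaré half-plane as the geometry of a one-dimensional Gaussian with unknown variance, and leave its treatment open.

Giard, De Castro and Marteau [5] analyse the Beurling LASSO for unknown diagonal covariances, without compression. Efficient Fourier algorithms exist for point sources and for translates of a known distribution [9, 10]. Chakraborty and Narayanan [2] list unequal and non-spherical covariances as an open problem for Fourier methods. With access to the individual samples, such mixtures can be learned under weaker separation than ours, even when concentric [1]. The difficulty here is to use the sketch alone.

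### 1.3 Contributions

Theorem 2 gives a sketch and a decoder for the mixtures of Definition 1, which are hyperbolically separated and have at least logarithmic effective rank. The decoder runs in polynomial time and finds the exact number of components. Without perturbation, it estimates the parameters at rate $n^{-1/2}$. For comparable weights, the sketch size is optimal in both $s$ and $d$ up to logarithmic factors.

To our knowledge, no earlier result decodes unknown, unequal covariances in polynomial time from a Fourier sketch of near-optimal size. Unlike [13], we use dependent frequencies, and the decoder solves a sequence of finite convex programs.

## 2. Main Contributions

### 2.1 Admissible mixtures

In any dimension, the hyperbolic distance between $(x,r)$ and $(x',r')$, with $r,r'>0$, is given by
$$\cosh\mathfrak d\big((x,r),(x',r')\big)=\frac{|x-x'|^2+r^2+r'^2}{2rr'}.$$
Fix $a\in(0,1]$, an integer $s\le1/a$ and $R\ge1$. Let $\ell_0$ and $C_0$ be large absolute constants, and put
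$$\ell\overset{\rm def.}=\Big\lceil\max\Big\{\ell_0,\ \log\frac{\log(eR)}a\Big\}\Big\rceil,\qquad r_j\overset{\rm def.}=\sqrt{\operatorname{tr}\Sigma_j}.$$

**Definition 1.** The mixture $\mu$ is *admissible* if:

1. it has at most $s$ components, with $a_j\ge a$, $|x_j|\le R$ and $1\le r_j\le R$;
2. $\operatorname{tr}\Sigma_j\ge C_0\,\ell\,\|\Sigma_j\|_{\rm op}$ for all $j$;
3. $\mathfrak d\big((x_i,r_i),(x_j,r_j)\big)\ge250\log\ell$ for all $i\ne j$.

Condition 2 forces $d\ge C_0\ell$, but it allows singular covariances. Condition 3 holds if each pair has either a width ratio of at least $\ell^{250}$, or $|x_i-x_j|\ge2\ell^{125}\sqrt{r_ir_j}$.

### 2.2 Main result

Let $\mathcal I$ be the set of covariance entries $(b,b')$ to be estimated, and let $\varepsilon\in(0,1)$. Set $k=\lceil\ell/\log\ell\rceil$ and draw $G\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. Let $\mathcal T=\{1,2,4,\dots,t_{\max}\}$, where $\ell R\le t_{\max}<2\ell R$, and let $J=|\mathcal T|$.

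A *block* is a family of independent draws from $\Lambda=\mathcal N(0,\mathrm{Id}_k)$. Draw independently one block $\Omega$ of size $M=sJ\ell^{34}$ and, for each $t\in\mathcal T$, two blocks $\Omega_t,\Omega_t'$ of size $\lceil\ell^4/a\rceil$. For each $t\in\mathcal T$, the sketch uses the frequencies

- $G^\top u/t$, for $u$ in $\Omega$, $\Omega_t$ or $\Omega'_t$;
- $G^\top u/t+\varepsilon \mathbf e_b$, for $u\in\Omega$ and $1\le b\le d$;
- $G^\top u/t+\varepsilon(\mathbf e_b+\mathbf e_{b'})$, for $u\in\Omega$ and $(b,b')\in\mathcal I$.

Their number satisfies
$$m\le\ell^{37}\log^2(eR)\,\big(s(d+|\mathcal I|)+1/a\big).\tag{2}$$

**Theorem 2.** *There are an absolute constant $C$ and a decoder with the following property. Let $K=(dR/a)^C$ and $\varepsilon\le1/K$. Let $\mu$ be admissible, $n\ge\varepsilon^{-2}$ and $\sup|e|\le\varepsilon^3$, and suppose that the data and the function $e$ are jointly independent of $G$ and the blocks.*

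*Then, with probability at least $0.9$, the decoder returns exactly as many components as $\mu$ has and, after relabelling,*
$$|\hat a_j-a_j|+|\hat x_j-x_j|+\Big(\sum_{(b,b')\in\mathcal I}(\hat\Sigma_j-\Sigma_j)_{bb'}^2\Big)^{1/2}\le K\varepsilon\qquad\text{for all }j.$$
*It uses only the sketch and its design, and runs in time polynomial in $d$, $1/a$, $\log(eR)$ and $\log(1/\varepsilon)$.*

Time counts real arithmetic operations and evaluations of elementary functions and one-dimensional Gaussian integrals. The perturbation $e$ covers rounding each entry to $O(\log(1/\varepsilon))$ bits. It also covers the replacement of a fraction $\varepsilon^3/2$ of the data by an adversary who does not see the frequencies.

**Remark (optimality of the size).** Let $\mathcal I$ contain all entries. Suppose that some mixture with $s$ nonsingular components satisfies the constraints on means and covariances strictly. The class then contains an open set of dimension $p=sd(d+3)/2$. As $\varepsilon\to0$, it therefore contains at least a constant times $\varepsilon^{-p}$ mixtures that must be told apart. For fixed frequencies there are only $O(\varepsilon^{-6m})$ rounded sketches. Any scheme with this guarantee and a size independent of $\varepsilon$ thus needs $m\ge p/6$.

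### 2.3 Sketch of proof

The frequencies $G^\top u/t$ observe the projected mixture in $\mathbb R^k$. Its components are nearly round, as noticed by Dasgupta [3]. We choose $k$ so that grids with $\ell^{O(k)}$ points have polynomial size, while factors $\ell^{-k}$ absorb sums over components.

*Step I: localization.* A coarse-to-fine search, in the spirit of [12], finds polynomially many candidate positions and widths. A debiased $\ell^1$ estimate, as in [15], brings its cost down from $a^{-2}$ to $\tilde O(a^{-1})$ measurements.

*Step II: contraction.* We fit Gaussians to windowed moments at well-separated peaks, a hyperbolic form of band exclusion [4]. A narrow component contributes its whole mass to a wide window around it, so the components are far from orthogonal. However, the interference becomes small when errors are divided by widths and summed in $\ell^1$ (Lemma 9). The subsampling error is proportional to the current residual. As in the golfing scheme [7], the residual then decreases geometrically.

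*Step III: lifting.* Once the projected mixture is known, each coordinate of the means and each covariance entry is found by one linear regression on $\tilde O(s)$ measurements.

### 2.4 Examples

**Varying standard deviations.** Let $\Sigma_j=\sigma_j^2\mathrm{Id}$, $d\ge C_0\ell$ and $a\gtrsim1/s$. One covariance entry suffices, so $m=\tilde O(sd)$. The Fisher metric of this family is $d\,(|\mathrm dx|^2+2\,\mathrm dr^2)/r^2$, so condition 3 is a Fisher–Rao separation of order $\sqrt d\log\ell$. For equal variances it asks for a distance $\sigma\sqrt d\,\ell^{O(1)}$ between means. This is the separation of [13] up to logarithmic factors.

**Clusters on a background.** One broad Gaussian may contain $s-1$ much narrower, mutually separated ones, each with its own covariance satisfying condition 2. With comparable weights, all are recovered from $\tilde O(sd^2)$ measurements.

## 3. Conclusion

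For admissible mixtures with comparable weights, a near-optimal sketch size is compatible with efficient decoding and unknown covariances. The result is asymptotic: the constants and the powers of $\ell$ are large and have not been optimized.

We do not treat small effective rank, which includes $d=1$, and the guarantee is not uniform over mixtures. The sample size is polynomial in $R$, although the sketch size and the running time are only polylogarithmic in $R$.

## Appendix A. Reduction to dimension $k$

The letters $C$ and $c_0$ denote absolute constants that do not depend on $\ell_0$ and may change from line to line. We choose $\ell_0$ last, so inequalities such as $Ck\le\ell$ are available. An event is *negligible* if its probability tends to $0$ uniformly as $\ell_0\to\infty$. We use
$$s\le1/a\le e^\ell\le\ell^k\le e^{2\ell},\qquad J\le\ell\log(eR),\qquad J/a\le\ell e^\ell .$$
Matrices carry the Frobenius norm $\|\cdot\|$, and $\|\nu\|_{\rm TV}$ is the total variation of a measure. Put $\hat\nu(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}\mathrm d\nu$ and $\mathcal F_t\nu(u)=\hat\nu(u/t)$. We write $\|\cdot\|_\Lambda$ for the norm of $L^2(\Lambda)$, and $\|\cdot\|_{\mathcal B}$ for the root mean square over a block $\mathcal B$.

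The blocks contain at most $e^{2\ell}$ vectors in total. We have $\Lambda(|u|<\ell^{-5})\le\ell^{-5k}$ and $\Lambda(|u|_\infty>\ell)\le2ke^{-\ell^2/2}$. So, outside a negligible event, all these vectors satisfy
$$|u|\ge\ell^{-5},\qquad|u|_\infty\le\ell.\tag{3}$$

Define
$$h_j=Gx_j,\quad S_j=G\Sigma_jG^\top,\quad g_j=a_j\mathcal N(h_j,S_j),\quad \pi=\sum_jg_j,\quad z_j=(h_j,r_j).$$
Set $L=\ell^6$ and $D=40\log L=240\log\ell$.

**Lemma 3.** *Outside a negligible event, for all $j$ and all $i\neq j$,*
$$\frac{r_j^2}{2k}\mathrm{Id}\preceq S_j\preceq\frac{2r_j^2}k\mathrm{Id},\qquad|h_j|\le\ell R,\qquad\mathfrak d(z_i,z_j)\ge D.$$

*Proof.* For a unit vector $v$, the variable $kv^\top S_jv$ has the law of $w^\top\Sigma_jw$ with $w$ standard Gaussian. By Bernstein's inequality and condition 2, it differs from $r_j^2$ by more than $r_j^2/4$ with probability at most $2e^{-c_0C_0\ell}$. A union bound over $j$ and a $1/4$-net of size $9^k$ gives $\|kS_j-r_j^2\mathrm{Id}\|_{\rm op}\le r_j^2/2$.

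For fixed $x\ne0$, the variable $k|Gx|^2/|x|^2$ is $\chi^2_k$. Hence $|Gx|>\ell|x|$ has probability at most $e^{-\ell^2/4}$, and $|Gx|<\ell^{-4}|x|$ has probability at most $(\sqrt e\,\ell^{-4})^k\le e^{-3\ell}$. Apply this to the means and their differences. We get $|h_j|\le\ell R$ and $\cosh\mathfrak d(z_i,z_j)\ge\ell^{-8}\cosh(250\log\ell)\ge e^D$. ∎

Let $\chi$ be one of the coordinate monomials $1$, $x_b$, or $x_bx_{b'}$ with $(b,b')\in\mathcal I$. Let $\pi^\chi$ be the image of the measure $\chi\mu$ under $G$, so that $\pi^1=\pi$.

**Lemma 4.** *With probability at least $0.99$, the sketch yields the following values, all within $\delta=C\sqrt m\,R^3\varepsilon$: $\mathcal F_t\pi^\chi$ on $\Omega$, and $\mathcal F_t\pi$ on $\Omega_t$ and $\Omega'_t$, for all $t$ and $\chi$.*

*Proof.* Obtain $\chi_\varepsilon$ from $\chi$ by replacing each factor $x_b$ with $(e^{\mathrm i\varepsilon x_b}-1)/(\mathrm i\varepsilon)$. Then $|\chi_\varepsilon|\le|\chi|$ and $|\chi_\varepsilon-\chi|\le\varepsilon(1+|x|)^3$.

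The empirical mean of $\chi_\varepsilon(x)e^{\mathrm i\langle u,Gx\rangle/t}$ is a combination of at most four sketch entries, up to an error $4\varepsilon^{-2}\sup|e|\le4\varepsilon$. Since $\int(1+|x|)^4\mathrm d\mu\le CR^4$, its bias is at most $CR^3\varepsilon$ and its variance is at most $CR^4\varepsilon^2$. Apply Chebyshev's inequality and a union bound over at most $m$ values. ∎

From now on we assume (3) and the conclusions of Lemmas 3 and 4. Each of $s,m,\ell,J,t_{\max}$ is at most a fixed power of $dR/a$. By the choice of $K$, we may take $\delta$ smaller than any fixed negative power of $dR/a$.

## Appendix B. Extrapolation from a block

The next lemma is a one-sided restricted isometry estimate. Its proof applies Maurey's empirical method level by level, following Bourgain and Haviv–Regev (see [8]).

**Lemma 5.** *Let $\mathcal D$ be a family of $N\ge2$ functions bounded by $1$, and let $\mathcal B$ be a block of size $Q\ge2$. With probability at least $1-\rho$, every $f=\sum_{\psi\in\mathcal D}c_\psi\psi$ with $\sum|c_\psi|\le1$ satisfies*
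$$\|f\|_\Lambda^2\le C\|f\|_{\mathcal B}^2+C\,\frac{\log^2Q\,\log(N/\rho)}Q.$$

*Proof.* Let $\Lambda_{\mathcal B}$ be the empirical measure of the block. The function $f$ lies in the convex hull of the functions $0,\pm2\psi,\pm2\mathrm i\psi$.

For $\tau=2^{-i}$ with $1\le i\le I=\lceil\log_2Q\rceil$, average $n_\tau=\lceil C\tau^{-2}\log Q\rceil$ independent draws from this convex combination. By Hoeffding's inequality and Fubini's theorem, some such average $f_\tau$ is within $\tau/4$ of $f$ outside a set of $(\Lambda+\Lambda_{\mathcal B})$-measure $1/Q$.

The set $E=\{|f_\tau|>3\tau/4\}$ belongs to a deterministic family of at most $(4N+1)^{n_\tau}$ sets. By Chernoff's bound, with probability $1-\rho$, all these sets, for all $\tau$, satisfy
$$\Lambda(E)\le2\Lambda_{\mathcal B}(E)+\frac8Q\big(n_\tau\log(4N+1)+\log(I/\rho)\big).$$
Therefore
$$\tau^2\Lambda(|f|>\tau)\le2\tau^2\Lambda_{\mathcal B}(|f|>\tau/2)+\frac{C\log Q\log(N/\rho)}Q.$$
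Sum over $\tau$, using $|f|^2\le Q^{-2}+4\sum_\tau\tau^2\mathbf 1_{|f|>\tau}$ and $\sum_\tau\tau^2\mathbf 1_{|f|>\tau/2}\le6|f|^2$. ∎

**Lemma 6.** *Let $\mathcal B$ be one of the blocks and $t>0$. Let $Y\subset\mathbb R^k$ be independent of $\mathcal B$, with $|Y|\le e^{50\ell}$. Outside an event of probability $e^{-3\ell}$, the following holds whenever (3) does.*

*From any $\beta>0$ and $y\in\mathbb C^{\mathcal B}$, one can compute in time $e^{O(\ell)}$ a function $w$ with $|w|\le3\beta$ such that*
$$\|w-\mathcal F_t\nu\|_\Lambda\le C\|y-\mathcal F_t\nu\|_{\mathcal B}+\frac{\beta\ell^2}{\sqrt{|\mathcal B|}}$$
*for every $\nu$ supported within distance $t/\ell^2$ of $Y$ with $\|\nu\|_{\rm TV}\le\beta$. If $y=0$, one may take $w=0$.*

*Proof.* Let $\mathcal D$ consist of the $e^{O(\ell)}$ functions
$$e^{\mathrm i\langle u,c\rangle/t}\,(u/\ell)^\gamma\,\mathbf 1_{|u|_\infty\le\ell},\qquad c\in Y,\quad\gamma\in\mathbb N^k,\quad|\gamma|\le\ell.$$
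Among combinations whose coefficients have $\ell^1$ norm at most $3\beta$, let $w$ minimize $\|y-w\|_{\mathcal B}^2$ up to $\beta^2/|\mathcal B|$. This takes $O(|\mathcal B|)$ Frank–Wolfe steps.

Write a point of the support of $\nu$ as $c+tv$, with $c\in Y$ and $|v|\le\ell^{-2}$. Expand $e^{\mathrm i\langle u,v\rangle}$ to order $\ell$. Since $\ell|v|_1\le1$, the coefficients have $\ell^1$ norm at most $e$. On the box $|u|_\infty\le\ell$, the remainder is at most $1/\ell!$.

Integrating against $\nu$ gives a feasible $w^*$ within $\beta e^{-2\ell}$ of $\mathcal F_t\nu$, in both $\|\cdot\|_\Lambda$ and $\|\cdot\|_{\mathcal B}$. Thus
$$\|w-w^*\|_{\mathcal B}\le2\|y-\mathcal F_t\nu\|_{\mathcal B}+C\beta/\sqrt{|\mathcal B|}.$$
Apply Lemma 5 to $(w-w^*)/(6\beta)$ with $\rho=e^{-3\ell}$. Its additive term is at most $C\ell^3/|\mathcal B|$. ∎

Every integral of $w$ used below is a sum of products of one-dimensional Gaussian integrals.

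## Appendix C. Localization

For $z=(c,t)$, let $W_z(x)=e^{-|x-c|^2/2t^2}$. Let $\Gamma_t=(t/\ell^3)\mathbb Z^k$, whose covering radius is at most $t/\ell^2$.

**Proposition 7.** *Using only the blocks $\Omega_t,\Omega_t'$, one can compute in time $e^{O(\ell)}$ a set $\mathcal Z\subset\mathbb R^k\times\mathcal T$ with $|\mathcal Z|\le e^{20\ell}$. Outside a negligible event, it contains for each $j$ a point $z_j^*=(c,t)$ with $r_j\le t<2r_j$ and $|c-h_j|\le t$.*

*Proof.* Put $U_t(c)=\int W_{(c,t)}\mathrm d\pi$ and $H_t=\{U_t\ge a/3\}$. Then $H_{t/2}\subset H_t$. For $t\ge r_j$, Jensen's inequality gives $U_t(h_j)\ge a/e$, so $h_j\in H_t$.

It suffices to construct sets $Y_t\subset\Gamma_t$, of size at most $e^{18\ell}$, containing every grid point within $t/\ell^2$ of $H_t$. We then take $\mathcal Z=\bigcup_tY_t\times\{t\}$. The procedure aborts if the size bound is ever exceeded.

By Lemma 3 and the Gaussian convolution formula, $H_{t_{\max}}$ lies in the ball of radius $\ell t_{\max}$ about the origin. Let $Y_{t_{\max}}$ consist of the grid points in the ball of twice that radius. There are at most $\ell^{5k}$ of them.

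*Estimating $U_t$ on $Y_t$.* Suppose $Y_t$ has been built from the blocks at larger scales. It is independent of $\Omega_t$ and $\Omega_t'$, by the hypothesis on the data and $e$. Split $\pi=\pi'+\pi''$, where $\pi'$ is the restriction to $H_t$. By positivity,
$$\|\mathcal F_t\pi''\|_\Lambda^2=\iint e^{-|x-x'|^2/2t^2}\mathrm d\pi''\mathrm d\pi''\le\int U_t\,\mathrm d\pi''\le a/3.$$
Since $|\mathcal F_t\pi''|\le1$, Chernoff's bound gives $\|\mathcal F_t\pi''\|_{\Omega_t}^2\le a$, except with probability $e^{-c_0\ell^4}$. Apply Lemma 6 on $\Omega_t$ with $\beta=1$ and $\nu=\pi'$. It returns $w$ with $|w|\le3$ and $\|w-\mathcal F_t\pi\|_\Lambda^2\le Ca$.

Let $y_t$ denote the measured values of $\mathcal F_t\pi$. For $c\in Y_t$, set
$$\hat U_t(c)=\operatorname{Re}\Big[\int w(u)\,e^{-\mathrm i\langle u,c\rangle/t}\mathrm d\Lambda+\frac1{|\Omega_t'|}\sum_{u\in\Omega_t'}\big(y_t(u)-w(u)\big)e^{-\mathrm i\langle u,c\rangle/t}\Big].$$
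Replacing $y_t$ by $\mathcal F_t\pi$ changes this by at most $\delta\le a/40$. The result is an unbiased estimate of $U_t(c)$, because $w$ is independent of $\Omega'_t$. Its summands are bounded by $4$ and have second moment at most $Ca$. By Bernstein's inequality, $|\hat U_t(c)-U_t(c)|\le a/20$ except with probability $4e^{-c_0\ell^4}$. A union bound covers all $c$ and $t$.

*Pruning.* Keep the points with $\hat U_t(c)\ge a/5$. Suppose $x\in H_t$ and $|c-x|\le t/\ell^2$. Then $W_{(c,t)}\ge0.9\,W_{(x,t)}$ on the ball of radius $\ell t$ about $x$. Hence
$$U_t(c)\ge0.9\,(a/3-e^{-\ell^2/2})\ge a/4,$$
and $c$ is kept.

Conversely, kept points satisfy $U_t(c)\ge a/8$, while $\sum_{c\in\Gamma_t}U_t(c)\le(1+3\ell^3)^k\le\ell^{4k}$. So at most $8\ell^{4k}/a$ points are kept. Let $Y_{t/2}$ consist of the points of $\Gamma_{t/2}$ within distance $t$ of a kept point. It has the required covering property, and its size is at most $8\ell^{8k}/a\le e^{18\ell}$. ∎

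## Appendix D. Windowed moments

For $z=(c,t)$, write $t_z=t$, $v=(x-c)/t$ and $\mathbf v=(1,v)\in\mathbb R^{k+1}$. For a real measure $\nu$, define
$$T_z\nu=\int W_z\,\mathbf v\mathbf v^\top\mathrm d\nu,\qquad\|\nu\|_z=\max\Big\{\int e^{|v|}\mathrm d|\nu|,\ \sup_\xi e^{t^2|\xi|^2/\ell^2}|\hat\nu(\xi)|\Big\}.$$
Gaussian integration gives
$$T_z\nu=\int\mathcal F_t\nu(u)\,e^{-\mathrm i\langle u,c\rangle/t}\,\Psi(u)\,\mathrm d\Lambda(u),\qquad\Psi(u)=\begin{pmatrix}1&-\mathrm iu^\top\\-\mathrm iu&\mathrm{Id}-uu^\top\end{pmatrix}.\tag{4}$$

### D.1 One component

Let $\kappa=2e^{12}$. A positive multiple of a Gaussian is *adapted to $z$* if its mean $h$ and covariance $S$ in the coordinate $v$ satisfy
$$|h|\le2\kappa,\qquad\frac1{2\kappa k}\mathrm{Id}\preceq S\preceq\frac{2\kappa}k\mathrm{Id}.$$
If $\mathfrak d(z,z_j)\le6$, then $g_j$ satisfies these bounds with $\kappa$ in place of $2\kappa$. Put $q_j=a_j/r_j$ and $\phi_j(z)=t_z^{-1}\int W_z\,\mathrm dg_j$.

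**Lemma 8.**

*(i) We have $\phi_j(z_j^*)\ge q_j/9$, and $0\le\phi_j(z)\le4q_j/\cosh\mathfrak d(z,z_j)$ for all $z$.*

*(ii) If $f$ is adapted to $z$, then $\|f\|_z\le C\|f\|_{\rm TV}$. Moreover, $\|pf\|_z\le\ell^3\|T_z(pf)\|$ for every real polynomial $p$ of degree at most $2$.*

*(iii) There is an explicit map $\mathrm{Fit}_z$ on real symmetric matrices whose value is $0$ or adapted to $z$, with $\|\mathrm{Fit}_zV\|_z\le C|V_{00}|$. If $\mathfrak d(z,z_j)\le6$ and $\|V-T_zg_j\|\le\ell^{-2}a_j$, then*
$$\|\mathrm{Fit}_zV-g_j\|_z\le\ell^2\|V-T_zg_j\|.$$

*Proof.* In the coordinate $v$, multiplying $\alpha\mathcal N(h,S)$ by $W_z$ gives $\alpha'\mathcal N(h',S')$, where
$$\mathrm{Id}-S'=(\mathrm{Id}+S)^{-1},\qquad h'=(\mathrm{Id}+S)^{-1}h,\qquad\alpha'=\alpha\det(\mathrm{Id}+S)^{-1/2}e^{-\langle h,h'\rangle/2}.\tag{5}$$
For adapted measures, $c_0\alpha\le\alpha'\le\alpha$.

(i) Jensen's inequality gives $\phi_j(z_j^*)\ge e^{-3/2}q_j/2\ge q_j/9$. For the upper bound, Lemma 3 gives
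$$\det(\mathrm{Id}+S_j/t^2)^{1/2}\ge1+\frac{r_j^2}{4t^2},\qquad S_j\preceq r_j^2\mathrm{Id}.$$
Using (5) and $e^{-x/2}\le2/(1+x)$, we obtain
$$\phi_j(z)\le\frac{4a_jt}{t^2+r_j^2}\exp\Big(-\frac{|c-h_j|^2}{2(t^2+r_j^2)}\Big)\le\frac{8q_j\,r_jt}{t^2+r_j^2+|c-h_j|^2}.$$

(ii) Write $f=\alpha\mathcal N(h,S)$ and $p=\mathbf v^\top P\mathbf v$ with $P$ symmetric. Since $|h|$ and $\operatorname{tr}S$ are bounded, $\int e^{|v|}|p|\,\mathrm df\le C\alpha\|P\|$. In the coordinate $v$ we also have
$$|\widehat{pf}(\xi)|\le C\alpha\|P\|(1+|S\xi|^2)\,e^{-\xi^\top S\xi/2}\le C\alpha\|P\|e^{-|\xi|^2/\ell^2}.$$
Thus $\|pf\|_z\le C\alpha\|P\|$. Taking $p=1$ proves the first claim.

Next we show that any Gaussian $\mathcal N$ with bounded mean and covariance $\succeq(c_0/k)\mathrm{Id}$ satisfies
$$\|P\|^2\le Ck^3\int p^2\,\mathrm d\mathcal N.\tag{6}$$
Standardizing $\mathcal N$ replaces $P$ by a matrix $P'$ with $\|P\|\le Ck\|P'\|$. In terms of its blocks,
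$$\int p^2\mathrm d\mathcal N=(P'_{00}+\operatorname{tr}P'_{**})^2+4|P'_{0*}|^2+2\|P'_{**}\|^2\ge\frac{\|P'\|^2}{Ck},$$
which proves (6). Applying it to $\mathcal N(h',S')$ gives
$$\frac{\alpha\|P\|^2}{Ck^3}\le\int W_z\,p^2\,\mathrm df=\langle P,T_z(pf)\rangle\le\|P\|\,\|T_z(pf)\|.$$
The second claim follows, as $Ck^3\le\ell^3$.

(iii) Read $V$ as the moment matrix of $\alpha'\mathcal N(h',S')$ and invert (5). Return the result if it is defined and adapted, and return $0$ otherwise. The first bound follows from (ii) and $\alpha'=V_{00}$.

Now let $\|V-T_zg_j\|=\eta a_j$ with $\eta\le\ell^{-2}$. By (5), the computed $h$ and $S$ are within $C\eta$ of the true ones, and the mass has relative error at most $C\sqrt k\,\eta$. The result is therefore adapted, as is every Gaussian on the parameter segment joining it to $g_j$.

Along this segment, the derivative of the logarithm of the density is at most $Ck^2\eta(1+|v|^2)$ in absolute value. The derivative of the Fourier transform is at most $C\sqrt k\,\eta a_j(1+|\xi|^2)e^{-|\xi|^2/4\kappa k}$ in modulus. Integrating along the segment bounds both terms of $\|\mathrm{Fit}_zV-g_j\|_z$ by $Ck^2\eta a_j\le\ell^2\eta a_j$. ∎

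### D.2 Interference across positions and scales

Call $Z\subset\mathcal Z$ *sparse* if $|Z|\le s$ and its points are at mutual distance at least $D/4$. Two points of a sparse set with the same scale $t$ satisfy
$$|c-c'|\ge2t\sinh(D/8)\ge4\ell t.\tag{7}$$

**Lemma 9.** *For every sparse $Z$, every point $\zeta$ and every real measure $\nu$,*
$$\sum_{z\in Z:\ \mathfrak d(z,\zeta)>D/10}\frac{\|T_z\nu\|}{t_z}\le\frac8L\,\frac{\|\nu\|_\zeta}{t_\zeta}.$$

*Proof.* Write $\zeta=(c_\zeta,t_\zeta)$ and normalize $\|\nu\|_\zeta=1$. The integrand of $T_z$ has norm $(1+|v|^2)e^{-|v|^2/2}\le2e^{-|v|^2/4}$.

*Wide windows, $t\ge Lt_\zeta$.* By (7), at any one scale these integrands have total norm at most $2+2se^{-\ell^2}\le3$. Summing $3/t$ over dyadic scales gives at most $6/(Lt_\zeta)$.

*Narrow windows, $t\le t_\zeta/L$.* By Fourier inversion, $\nu$ has a density bounded by $(\ell/t_\zeta)^k$. Hence $\|T_z\nu\|\le2(4\ell t/t_\zeta)^k$. These windows contribute at most
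$$\frac{2s(4\ell)^k}{L^{k-1}t_\zeta}\le\frac1{Lt_\zeta},$$
because $2s(4\ell)^k\le\ell^{3k}\le L^{k-2}$.

*Remaining windows.* Here $2\cosh\mathfrak d(z,\zeta)\ge L^4$ gives $|c-c_\zeta|^2\ge(L^3-2)\max(t,t_\zeta)^2$. Every $x$ therefore satisfies $|x-c|\ge Lt$ or $|x-c_\zeta|\ge Lt_\zeta$. So $\|T_z\nu\|\le2e^{-L}$, and the total is at most $2sLe^{-L}/t_\zeta\le1/(Lt_\zeta)$. ∎

### D.3 Computing the moments from the sketch

An *anchored decomposition* is a finite sum $\nu=\sum_p\nu_p$ of real measures, where each piece has an anchor $\zeta_p$ that belongs to $\mathcal Z$ or is one of the $z_j$. Its *cost* is $\sum_p\|\nu_p\|_{\zeta_p}/t_{\zeta_p}$.

**Proposition 10.** *Outside a negligible event, the following holds for all $\mathcal E>0$, all $\delta'\ge0$ and all anchored decompositions of cost at most $\mathcal E$.*

*Given $\mathcal E$ and vectors $y_t$ with $\|y_t-\mathcal F_t\nu\|_\Omega\le\delta'$ for all $t\in\mathcal T$, one can compute in time $e^{O(\ell)}$ real symmetric matrices $(\tilde V_z)_{z\in\mathcal Z}$ such that, for every sparse $Z$,*
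$$\sum_{z\in Z}\frac1{t_z}\Big\|\tilde V_z-\sum_{p:\ \mathfrak d(z,\zeta_p)\le D/10}T_z\nu_p\Big\|\le\frac{9\mathcal E}L+\ell^2\sqrt s\,\delta'.$$
*If all the $y_t$ vanish, one may take $\tilde V_z=0$.*

*Proof.* For each $t$, let $Y$ consist of the points of $\Gamma_t$ within $\ell^{10}t$ of the position of some point of $\mathcal Z$. This set is independent of $\Omega$ and has at most $e^{20\ell}\ell^{14k}\le e^{50\ell}$ points. Assume the conclusion of Lemma 6 for these $J$ sets. The rest of the proof is deterministic.

Fix $t$ and put $\beta=\ell^7t\mathcal E$. Let $w_t$ be the output of Lemma 6 for $\beta$ and $y_t$. Write $\lambda_p=t_{\zeta_p}/t$.

The pieces with $\lambda_p\le\ell^7$ satisfy $\sum\|\nu_p\|_{\zeta_p}\le\beta$. Restrict each of them to the ball of radius $\ell^9t$ about the position of its anchor. This discards a total variation of at most $\beta e^{-\ell^2}$. The sum of the restrictions is supported within $t/\ell^2$ of $Y$.

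Every other piece satisfies
$$|\mathcal F_t\nu_p(u)|\le t\,\frac{\|\nu_p\|_{\zeta_p}}{t_{\zeta_p}}\;\lambda_p\,e^{-\lambda_p^2|u|^2/\ell^2}.$$
By (3), these pieces total at most $\beta e^{-\ell^2}$ on $\Omega$. In $L^2(\Lambda)$ they total at most $\beta e^{-3\ell}$, since the exponential has norm at most $(\ell/\lambda_p)^{k/2}$. Lemma 6, applied to the sum of the restrictions, now gives
$$\|w_t-\mathcal F_t\nu\|_\Lambda\le C\delta'+\frac{2\ell^9t\mathcal E}{\sqrt M}.\tag{8}$$

Define $\tilde V_z$ as the real part of the integral (4), with $w_t$ in place of $\mathcal F_t\nu$. Suppose $Z$ has $s_t$ points at scale $t$. For a fixed entry $\psi$ of $\Psi$, consider the $s_t$ functions $\psi(u)e^{-\mathrm i\langle u,c\rangle/t}$. Their squared norms are at most $2$. With $\varrho=|c-c'|/t\ge4\ell$, their inner products are at most $C(1+\varrho)^4e^{-\varrho^2/2}\le1/s$ in modulus. So their Gram matrix has operator norm at most $3$.

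Summing over the $(k+1)^2$ entries and using Cauchy–Schwarz,
$$\sum_{z\in Z,\ t_z=t}\|\tilde V_z-T_z\nu\|\le\ell\sqrt{s_t}\,\|w_t-\mathcal F_t\nu\|_\Lambda .$$
Divide by $t$, insert (8), and use $\sum_t\sqrt{s_t}\le\sqrt{sJ}$ and $\sum_t1/t\le2$. The total is at most
$$\ell^2\sqrt s\,\delta'+2\ell^{10}\mathcal E\sqrt{sJ/M}\le\ell^2\sqrt s\,\delta'+\mathcal E/L.$$
By Lemma 9, removing the distant pieces from $T_z\nu$ adds at most $8\mathcal E/L$. ∎

## Appendix E. Recovery of the projected mixture

An *estimate* is a sparse set $Z$ with measures $(f_z)_{z\in Z}$, each zero or adapted to $z$. A *matching* pairs some indices $j$ with distinct points $z\in Z$ such that $\mathfrak d(z,z_j)\le6$. It decomposes $\pi-\sum f_z$ into the following pieces:

- $g_j-f_z$, anchored at $z$, for each matched pair;
- $g_j$, anchored at $z_j$, for each unmatched index;
- $-f_z$, anchored at $z$, for each unmatched point.

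The estimate is *$\mathcal E$-accurate* if some matching gives cost at most $\mathcal E$. The decoder does not need to know this matching.

**Proposition 11.** *From $\mathcal E$ and an $\mathcal E$-accurate estimate, one can compute in time $e^{O(\ell)}$ an estimate that is $(\mathcal E/4+\ell^6\sqrt s\,\delta)$-accurate.*

*Proof.* **The update.** Subtract the current estimate $(Z,f)$ from the measurements and apply Proposition 10 with $\delta'=\delta$. For $z\in\mathcal Z$, put
$$V_z=\tilde V_z+\sum_{z'\in Z:\ \mathfrak d(z,z')\le D/10}T_zf_{z'},\qquad F(z)=\frac{(V_z)_{00}}{t_z}.$$
Build $Z^+$ greedily. At each step, select a maximizer of $F$ among the points of $\mathcal Z$ at distance at least $D/4$ from those already selected. Stop after $s$ points, or when no point is available. Set $f_z^+=\mathrm{Fit}_zV_z$ for $z\in Z^+$.

**What $V_z$ measures.** Let $\zeta_j$ be the anchor of the piece containing $g_j$, and let
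$$B_j=\{z\in\mathcal Z:\mathfrak d(z,\zeta_j)\le D/10\}.$$
Since $\mathfrak d(z_j^*,z_j)\le2$, the set $B_j$ contains $z_j^*$. Its diameter is at most $D/5$, so it contains at most one selected point. Different sets $B_j$ are more than $D/2$ apart.

Adding back the nearby $f_{z'}$ cancels them from the nearby pieces. Therefore $V_z=T_zg_j+N_z$ on $B_j$, and $V_z=N_z$ outside $\bigcup_jB_j$, where $N_z$ is the error in Proposition 10. With $\theta(z)=\|N_z\|/t_z$, every sparse set $Z'$ satisfies
$$\sum_{z\in Z'}\theta(z)\le\eta\overset{\rm def.}=\frac{9\mathcal E}L+\ell^2\sqrt s\,\delta.$$
Let $\theta_j=\max_{B_j}\theta$. Choosing one maximizer in each $B_j$ gives a sparse set, so $\sum_j\theta_j\le\eta$.

**Matched pairs.** Call $j$ *strong* if $q_j\ge\ell^3\theta_j$. In that case $F(z_j^*)\ge q_j/10$ by Lemma 8(i). Match a strong $j$ with a selected $z\in B_j$ if $F(z)\ge q_j/10$.

For such a pair, $\phi_j(z)\ge q_j/20$, so $\cosh\mathfrak d(z,z_j)\le80$ and $\mathfrak d(z,z_j)\le6$. Also $\|N_z\|\le t_z\theta_j\le\ell^{-2}a_j$. By Lemma 8(iii), the matched pairs cost at most $\ell^2\eta$ in total.

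**Unmatched indices.** These are of three types.

(a) *The index is not strong.* These indices have $\sum q_j\le\ell^3\eta$.

(b) *The index is strong, and some selected point is at distance less than $D/4$ from $z_j^*$.* Let $z$ be the first such point. When it was selected, $z_j^*$ was available, so $F(z)\ge q_j/10$. Since $j$ is unmatched, $z\notin B_j$. By separation, $z$ lies in no other $B_i$. Thus $q_j\le10\theta(z)$. Different indices give different points $z$, so these indices have $\sum q_j\le10\eta$.

(c) *The index is strong, and $z_j^*$ remained available throughout.* Then $|Z^+|=s$, and every selected point has $F(z)\ge q_j/10$. We bound these indices below.

**Unmatched points.** If such a point $z$ is in no $B_j$, then $|F(z)|\le\theta(z)$. If $z\in B_j$, it is the only selected point there, and $\mathfrak d(z,z_j^*)\le D/5$. So $j$ is unmatched and of type (a) or (b), and $|F(z)|\le4q_j+\theta(z)$. Hence
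$$\sum_{z\text{ unmatched}}|F(z)|\le C\ell^3\eta.$$

If type (c) occurs, then $|Z^+|=s$, so there are at least as many unmatched points as unmatched indices. Assigning distinct unmatched points to the indices of type (c) shows that they too have $\sum q_j\le C\ell^3\eta$.

By Lemma 8, an unmatched index costs at most $Cq_j$, and an unmatched point costs at most $C|F(z)|$. The new cost is therefore at most $C\ell^3\eta\le\mathcal E/4+\ell^6\sqrt s\,\delta$. ∎

The empty estimate is $\ell$-accurate, since $\sum_jCq_j\le C$. Proposition 10 holds for all decompositions at once, so the same measurements can be reused in every round. After $O(\log(1/\varepsilon))$ rounds, the accuracy is
$$\mathcal E_*=2\ell^6\sqrt s\,\delta.$$

The total variations of the pieces then sum to at most $t_{\max}\mathcal E_*$, which we may assume is less than $a/2$. It follows that every index is matched. Matched measures $f_z$ have mass greater than $a/2$, and unmatched ones have mass less than $a/2$. The decoder discards the latter.

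This leaves exactly one measure $f_j$ for each component. It is adapted to a point $\hat z_j$ with $\mathfrak d(\hat z_j,z_j)\le6$, the points $\hat z_j$ form a sparse set, and
$$\sum_j\|g_j-f_j\|_{\hat z_j}\le t_{\max}\mathcal E_*.\tag{9}$$

## Appendix F. Lifting and proof of Theorem 2

Let $\hat a_j$ be the mass of $f_j$. By (9), $|\hat a_j-a_j|\le t_{\max}\mathcal E_*$.

Fix one of the monomials $\chi$. For $X\sim\mathcal N(x_j,\Sigma_j)$, Gaussian conditioning shows that $p_j(x)=\mathbb E[\chi(X)\mid GX=x]$ is a real polynomial of degree at most $2$. We have
$$\pi^\chi=\sum_jp_jg_j,\qquad\int p_j\,\mathrm dg_j=a_j\,\mathbb E\chi(X).$$

By Jensen's inequality, $\int p_j^2\,\mathrm d\mathcal N(h_j,S_j)\le CR^4$. So (6) gives $|p_j|\le\ell^2R^2e^{|v|}$ in the coordinate attached to $\hat z_j$. Together with (9), this yields
$$\delta+\sum_j\|p_j(g_j-f_j)\|_{\rm TV}\le\delta_*\overset{\rm def.}=\delta+\ell^2R^2t_{\max}\mathcal E_*.$$

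Let $y_t^\chi$ be the values supplied by Lemma 4. Find real polynomials $\hat p_j$ of degree at most $2$ that minimize
$$\sum_{t\in\mathcal T}\Big\|y_t^\chi-\mathcal F_t\sum_j\hat p_jf_j\Big\|_\Omega^2 .$$
This is a linear least-squares problem, and the choice $\hat p_j=p_j$ gives a value of at most $J\delta_*^2$. Put $\nu_j=(\hat p_j-p_j)f_j$ and $\nu=\sum_j\nu_j$. Then $\|\mathcal F_t\nu\|_\Omega\le2\sqrt J\,\delta_*$ for every $t$.

Anchor $\nu_j$ at $\hat z_j$, and let $\mathcal E'$ be the cost of this decomposition. If $\mathcal E'>0$, apply Proposition 10 with all $y_t=0$ and $Z=\{\hat z_j\}$. Only the piece $\nu_j$ is anchored within $D/10$ of $\hat z_j$. With Lemma 8(ii), we get
$$\mathcal E'\le\ell^3\sum_j\frac{\|T_{\hat z_j}\nu_j\|}{t_{\hat z_j}}\le\ell^3\Big(\frac{9\mathcal E'}L+2\ell^2\sqrt{sJ}\,\delta_*\Big).$$
Since $L=\ell^6$, this gives $\mathcal E'\le4\ell^5\sqrt{sJ}\,\delta_*$. Consequently
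$$\Big|\int\hat p_j\,\mathrm df_j-a_j\,\mathbb E\chi(X)\Big|\le t_{\max}\mathcal E'+\delta_*\le(dR/a)^C\varepsilon.$$

Dividing by $\hat a_j\ge a/2$ gives every first moment of every component, and its second moments indexed by $\mathcal I$. Subtracting products of first moments gives the covariance entries. These operations, and summing the errors over coordinates, lose only a fixed power of $dR/a$. This proves the error bound.

The failure probability is at most $0.01$ plus that of a bounded number of negligible events. It is below $0.1$ for large $\ell_0$.

The decoder performs one localization, $O(\log(1/\varepsilon))$ updates and $d+|\mathcal I|$ regressions. Each takes time $e^{O(\ell)}$, which is polynomial in $\log(eR)/a$. ∎
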